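# When Gradient Descent Solves the PDE: A Sharp Threshold for Two-Layer Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent is known to drive the training loss of a wide two-layer physics-informed neural network (PINN) to zero. We determine when the trained network converges to the solution of the differential equation. The setting is that of Gao, Gu and Ng: the heat equation, the $\mathrm{ReLU}^3$ activation, and plain gradient descent on both layers. We take $n_1$ random interior samples, $n_2$ random boundary samples, and any Lipschitz polytope in dimension $d\ge2$. After $t$ steps of size $\eta$, the outcome is decided by comparing $\min\{n_2,(\eta t)^{d/(d+5)}\}$ with an explicit power of $n_1$. Below this threshold, the network converges to the solution for all smooth data. Above it, the error stays bounded away from zero for generic smooth data, even at zero training loss. The threshold is infinite exactly for convex polytopes. On an L-shaped domain, it lies at $n_1^{4/7}$ boundary samples and training time $n_1^2$.

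## 1. Introduction

A physics-informed neural network (Raissi et al., 2019) treats a partial differential equation (PDE) as a fitting problem. Consider the heat equation

$$
\begin{aligned}
Lu:=\partial_{x_0}u-\Delta u&=f &&\text{in } Q=(0,T)\times\Gamma,\\
u&=g &&\text{on } \Sigma=(\{0\}\times\Gamma)\cup([0,T]\times\partial\Gamma).
\end{aligned}\tag{1}
$$

One draws samples $z_p\in Q$ and $\tilde z_q\in\Sigma$, and trains a network $\phi$ on the loss

$$
\frac1{2n_1}\sum_{p=1}^{n_1}\big(L\phi(z_p)-f(z_p)\big)^2+\frac{\nu}{2n_2}\sum_{q=1}^{n_2}\big(\phi(\tilde z_q)-g(\tilde z_q)\big)^2 .\tag{2}
$$

Gao, Gu and Ng (2023) proved that gradient descent reaches a zero of (2) for wide two-layer $\mathrm{ReLU}^3$ networks. In their experiment the prediction error fell together with the loss, and they left generalization as an open question. Later work improved the width and learning rate (Xu et al., 2024), covered more equations (Zhao & Luo, 2025; Lyu, 2026), and bounded the Gram eigenvalues (Jin & Wu, 2026). These global convergence results concern a fixed sample set.

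Convergence to the solution is known under other hypotheses. Jiang et al. (2023) and Sirignano et al. (2026) train on the population loss. Shin et al. (2020), Doumèche et al. (2025), Baptista et al. (2025) and Bona-Pellissier et al. (2026) add a regularizer. The error bounds for unregularized kernel collocation in Franke & Schaback (1998) and Batlle et al. (2023) assume that the solution lies in the native space of the kernel. For (1) this generically fails, even with smooth data.

In the other direction, Doumèche et al. (2025) and Langer (2026) construct bad minimizers or minimizing sequences of PINN losses, and Andersen and Matsubara (2026) observe overfitting in experiments. This leaves open when gradient descent selects a good network.

### 1.1. The Contributions

Let $\alpha(\Gamma)$ be the corner exponent defined in (3). For a polygon with largest angle $\omega$, it equals $\pi/\omega$. Put

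$$
n_{\rm eff}=\min\{n_2,(\eta t)^{d/(d+5)}\},\qquad
\beta^*=\frac{d(d+2)}{(d+1)(d+4-2\alpha(\Gamma))}
$$

for non-convex $\Gamma$, and $\beta^*=\infty$ for convex $\Gamma$. Under the growth conditions (5), we prove the following.

- If $n_{\rm eff}\le n_1^{\beta^*-\epsilon}$, the network converges in $L^2(Q)$ to the solution for all smooth data (Theorem 4.4(i)). This includes the zero-loss limit $t=\infty$. No regularity of the solution is assumed.
- If $n_{\rm eff}\ge n_1^{\beta^*+\epsilon}$, the error exceeds a positive constant with probability tending to one (Theorem 4.4(ii)). This holds for generic data, and in particular for $f=1$, $g=0$.
- With the usual choice $n_2\asymp n_1$, the global optimum found by gradient descent is therefore consistent if and only if $\Gamma$ is convex. Otherwise the iterates approach the solution and later leave it. We also find the largest sampling and stopping exponents that are safe on every polytope (Corollary 4.5).

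The results hold at every width allowed by Theorem 4.5 of Gao et al. (2023).

Wrong limits at re-entrant corners are a classical hazard for methods posed in the wrong function space (Costabel & Dauge, 2002; Zhang & Zhang, 2008). Here, however, the population version of (2) controls the error and has infimum zero. What is new is that the implicit bias of training causes a failure, the exact location of the transition, and convergence on the other side of it.

The mechanism is a competition between two ways of fitting the samples. In the norm of the tangent kernel, fitting a residual of order one by spikes at the interior samples costs $n_1^{(d+2)/(2d+2)}$. Resolving the corner singularity costs $n_{\rm eff}^{(d+4-2\alpha)/(2d)}$. The exponent $\beta^*$ equates the two costs.

Several tools come from elsewhere. Dual singular functions are classical (Grisvard, 1985; Dauge, 1988). Our sampling inequalities follow Narcowich et al. (2005), together with the observation of Krieg and Sonnleitner (2024) that random points lose no logarithm in a weaker Lebesgue norm. Deducing decay from a Hardy inequality follows Davies (2000). Placing sources outside the domain near a corner is the idea behind the solvers of Gopal and Trefethen (2019). The linearization is in the style of Du et al. (2019) and Lee et al. (2019).

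Section 2 fixes the setting. Sections 3 and 4 treat infinite and finite width, and Section 5 concludes. The lemmas are proved in the appendices.

## 2. Preliminaries

Let $d\ge2$ and write $z=(x_0,x)\in\mathbb R\times\mathbb R^d$. Set

$$
D=d+1,\quad s=\frac{D+5}2,\quad \tau=s-2,\quad n=n_1+n_2,\quad h=n_1^{-1/D},\quad \tilde h=n_2^{-1/d}.
$$

Constants $c,C>0$ never depend on $n_1,n_2,m,\eta$ or $t$. "With high probability" (w.h.p.) means with probability tending to one as $n_1\to\infty$. We write $r_A(x)=\operatorname{dist}(x,A)$, with $r_\emptyset=1$.

**The domain.** Let $\Gamma\subset\mathbb R^d$ be a bounded connected Lipschitz domain whose boundary is a finite complex of convex polytopes, called faces. For convex $\Gamma$ we use the usual faces. Let $S$ be the union of the faces of dimension at most $d-2$. We use two elementary facts.

- **(G1)** If $E$ is a face of dimension $d-k$, then in the region $\{r_E<c\,r_{\partial E}\}$ the domain is the product of the affine hull of $E$ and a cone in $\mathbb R^k$. The radial variable of this cone is $r_E$.
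- **(G2)** The ball $B(x,c\,r_S(x))$ meets at most one face of dimension $d-1$.

For $k\ge2$, let $\Theta_E\subset\mathbb S^{k-1}$ be the cross-section of the cone in (G1), and let $\mu_E>0$ be its first Dirichlet eigenvalue. Define

$$
\alpha_E=\sqrt{\mu_E+(k-2)^2/4},\qquad \alpha=\alpha(\Gamma)=\min_E\alpha_E .\tag{3}
$$

For $k=2$ we have $\alpha_E=\pi/\omega$, where $\omega<2\pi$ is the dihedral angle. Hence $\alpha>1/2$ always. If $\Gamma$ is convex, comparison with a hemisphere gives $\alpha>1$. Otherwise some dihedral angle exceeds $\pi$, so $\alpha<1$.

**The data.** Let $f,g\in C^\infty(\mathbb R^D)$ and $F=f-Lg$. The solution of (1) is $u^*=g+U$, where $U$ is the weak solution of $LU=F$ with zero data on $\Sigma$. It is continuous on $\overline Q$.

Suppose $\alpha_E<1$. Then $k\in\{2,3\}$, and $\kappa=\alpha_E-(k-2)/2$ lies in $(0,1)$. Let $Y>0$ be the first Dirichlet eigenfunction of $\Theta_E$. Use coordinates $\xi$ along $(0,T)\times E$ and polar coordinates $(r,\theta)$ across it. For $\gamma\in C_c^\infty((0,T)\times\operatorname{relint}E)$, put

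$$
c_E(\gamma)=\lim_{r\to0}r^{-\kappa}\iint\gamma(\xi)\,U(\xi,r,\theta)\,Y(\theta)\,d\theta\,d\xi .\tag{4}
$$

We call the data *singular* if $c_E(\gamma)\ne0$ for some $\gamma$ and some face with $\alpha_E=\alpha<1$. Lemma 3.7 shows that the limit exists and is a continuous linear functional of $F$ in the $L^2$ norm. It also shows that the data are singular whenever $F\ge0$ and $F\not\equiv0$ on $Q$. So on a non-convex polytope, all data outside a closed hyperplane are singular.

**The training.** As in Gao et al. (2023), assume $|z|\le\sqrt3/2$ on $Q$. Put $y=(z,1/2)$, $\sigma(\cdot)=\max\{0,\cdot\}^3$, and

$$
\phi(z)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top y).
$$

The parameters are initialized independently, with $w_r\sim\mathcal N(0,I)$ and $a_r\sim\mathrm{Unif}\{-1,1\}$. Gradient descent on (2) updates both layers with step $\eta$, using the convention $\sigma'''(0)=0$. The network after $t$ steps is $\phi_t$, and $\phi_\infty$ is its limit.

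The samples are independent and uniform on $Q$ and on $\Sigma$. We write $|v|_I$ and $|v|_B$ for the root mean square of $v$ over the interior and boundary samples. The loss is $\frac12|\Lambda\phi-b|^2$, where $\Lambda v\in\mathbb R^n$ lists the numbers $n_1^{-1/2}Lv(z_p)$ and $(\nu/n_2)^{1/2}v(\tilde z_q)$. The tangent kernel is

$$
K(z,z')=\mathbb E\,\sigma(w^\top y)\sigma(w^\top y')+y^\top y'\;\mathbb E\,\sigma'(w^\top y)\sigma'(w^\top y').
$$

Let $\mathcal H$ be its reproducing kernel Hilbert space on $\overline Q$.

The parameter gradient of a neuron is a $C^2$ function of $z$ with values in $L^2$ of the initial law. Hence $G=\Lambda\Lambda^*$ is the sum $G^\infty+\widetilde G^\infty$ of the two Gram matrices of Gao et al. Its trace is at most a constant $1/\eta_0$. Throughout, $n_2$, $\eta$ and $t\in\mathbb N\cup\{\infty\}$ are functions of $n_1\to\infty$ with

$$
n_2\ge n_1^{d/(d+3)},\qquad 0<\eta\le\eta_0,\qquad \eta t\to\infty .\tag{5}
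$$

The regime is *subcritical* if $\Gamma$ is convex, or if $n_{\rm eff}\le n_1^{\beta^*-\epsilon}$ for a fixed $\epsilon>0$. It is *supercritical* if $\Gamma$ is non-convex and $n_{\rm eff}\ge n_1^{\beta^*+\epsilon}$. For non-convex $\Gamma$, the exponents satisfy

$$
2s-1=d+5,\qquad \big(n_1^{-\beta^*/d}\big)^{s-1-\alpha}=h^\tau .\tag{6}
$$

## 3. Infinite Width Analysis

This section studies the kernel iteration

$$
u_0=0,\qquad u_{t+1}=u_t-\eta\Lambda^*(\Lambda u_t-b).
$$

The first three lemmas identify $\mathcal H$ and bound the error by sampled residuals. The proofs are in Appendix B.

**Lemma 3.1.** *$\mathcal H=H^s(Q)$ with equivalent norms. In particular, $\mathcal H\subset C^2(\overline Q)$.*

**Lemma 3.2.** *(i) Fix $1\le p<2$. W.h.p., every $v\in H^\tau(Q)$ satisfies*

$$
\|v\|_{L^p(Q)}\le C\big(h^\tau\|v\|_{H^\tau(Q)}+|v|_I\big).
$$

*(ii) Let $\delta\to0$ with $\delta\ge\tilde h^{1-\epsilon'}$ for a fixed $\epsilon'>0$. There is a cover of $\Sigma$, with bounded overlap, by flat cells $Z$ of diameter $\asymp\delta$ and area $\asymp\delta^d$, such that w.h.p. every $v\in\mathcal H$ satisfies*

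$$
\delta^d\sum_Z\sup_Z\big(|v|^2+\delta^2|\nabla_\Sigma v|^2\big)\le C\big(\delta^{s-1/2}\|v\|_{\mathcal H}+|v|_B\big)^2 .
$$

*The same bound therefore holds for $\|v\|^2_{L^2(\Sigma)}$.*

**Lemma 3.3.** *For $p=(2d+4)/(d+4)$ and $v\in C^2(\overline Q)$,*

$$
\|v-u^*\|_{L^2(Q)}\le C\big(\|Lv-f\|_{L^p(Q)}+\|v-g\|_{L^2(\Sigma)}\big).
$$

For a bounded function $P$ on $Q$, define the seminorms

$$
N_t(P)=\inf_{v\in\mathcal H}\Big\{\|v\|_{\mathcal H}+\sqrt{\eta t}\,\big(|Lv-P|_I+|v|_B\big)\Big\}.
$$

For $t=\infty$ the infimum is over exact fits, so $N_t\le N_\infty$. Gradient descent attains this cost up to a constant.

**Lemma 3.4.** *We have*

$$
\|u_t\|_{\mathcal H}+\sqrt{\eta t}\,\big(|Lu_t-f|_I+|u_t-g|_B\big)\le C\big(1+N_t(F)\big).
$$

*For $t=\infty$, the two residuals vanish.*

Any source can be fitted by spikes at cost $O(h^{-\tau})$.

**Lemma 3.5.** *Let $P$ be bounded and measurable. It may depend on $n_1$ and on the boundary samples. Then*

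*(i) $h^{2\tau}N_\infty(P)^2\le C\|P\|_{L^2}^2+o_{\mathbb P}(1)\|P\|_{L^\infty}^2$;*

*(ii) $h^{2\tau}N_\infty(P)^2\le O_{\mathbb P}(1)\,\tilde h^{-1}\|P\|^2_{L^2}$.*

The next lemma is the main construction. Below the threshold, there is a fit that is much cheaper than the spikes.

**Lemma 3.6.** *In the subcritical regime, $\big(h^\tau+(\eta t)^{-1/2}\big)N_t(F)\to0$ in probability.*

Above the threshold, we use a functional that detects the singularity. Write $L^*=-\partial_{x_0}-\Delta$.

**Lemma 3.7.** *Let $\alpha_E<1$. For each $\gamma$ the limit (4) exists. Moreover, there is a function $\zeta$, with $\zeta\in L^{p'}(Q)$ for some $p'>2$ and $L^*\zeta\in L^2(Q)$, such that*

$$
\mathcal B(v)=\int_Q(\zeta Lv-vL^*\zeta)
$$

*has the following properties.*

*(i) $\mathcal B(U)=2\alpha_Ec_E(\gamma)$.*

*(ii) For $\delta$ as in Lemma 3.2(ii), w.h.p. every $v\in\mathcal H$ satisfies*

$$
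|\mathcal B(v)|\le C\delta^{-1/2-\alpha_E}\big(\delta^{s-1/2}\|v\|_{\mathcal H}+|v|_B\big).
$$

*If $F\ge0$ and $F\not\equiv0$ on $Q$, then $c_E(\gamma)>0$ for some $\gamma$.*

**Theorem 3.8.** *(i) In the subcritical regime, $\|u_t-u^*\|_{L^2(Q)}\to0$ in probability.*

*(ii) In the supercritical regime with singular data, there is $c>0$ such that $\|u_t-u^*\|_{L^2(Q)}\ge c$ w.h.p.*

*Proof.* (i) By Lemmas 3.4 and 3.6, the three quantities $h^\tau\|u_t\|_{\mathcal H}$, $|Lu_t-f|_I$ and $|u_t-g|_B$ tend to zero in probability. Lemma 3.2(i) gives $\|Lu_t-f\|_{L^p}\to0$ for every $p<2$.

Take $\delta=\tilde h^{1-\epsilon'}$. Since $(d+5)(d+1)>(d+2)(d+3)$, condition (5) gives $\delta^{s-1/2}\le h^\tau$ for small $\epsilon'$. Lemma 3.2(ii) then gives $\|u_t-g\|_{L^2(\Sigma)}\to0$. Lemma 3.3 finishes this case.

(ii) Choose $E$ and $\gamma$ with $\alpha_E=\alpha$ and $\mathcal B(U)\ne0$. Put $\delta=n_1^{-(\beta^*+\epsilon/2)/d}$. This scale is admissible in Lemma 3.2(ii), and $(\eta t)^{-1/2}\le\delta^{s-1/2}$. By Lemmas 3.4 and 3.5(i), w.h.p.

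$$
\|u_t\|_{\mathcal H}\le Ch^{-\tau},\qquad |Lu_t-f|_I+|u_t-g|_B\le C\delta^{s-1/2}h^{-\tau}.
$$

By (6), $\delta^{s-1-\alpha}h^{-\tau}\to0$. Lemma 3.7(ii) therefore gives $\mathcal B(u_t-g)\to0$. Lemma 3.2(i) gives $\|Lu_t-f\|_{L^p}\le C_1$ w.h.p., where $p<2$ is conjugate to $p'$.

Fix $\zeta_1\in C_c^\infty(Q)$ with $C_1\|\zeta-\zeta_1\|_{L^{p'}}\le|\mathcal B(U)|/2$. Since $\int\zeta_1(Lu_t-f)=\int(u_t-u^*)L^*\zeta_1$, we have

$$
\mathcal B(u_t-g)-\mathcal B(U)=\int_Q(\zeta-\zeta_1)(Lu_t-f)-\int_Q(u_t-u^*)L^*(\zeta-\zeta_1).
$$

Hence $\|L^*(\zeta-\zeta_1)\|_{L^2}\|u_t-u^*\|_{L^2}\ge|\mathcal B(U)|/4$ w.h.p. ∎

## 4. Finite Width Analysis

We now transfer Theorem 3.8 to the network. Let $\lambda=\lambda_{\min}(G)$, and let $\bar\phi_t$ be the kernel iteration started from $\phi_0$ instead of zero. The width may depend on the samples. The proofs are in Appendix C.

**Lemma 4.1.** *W.h.p., $n^{-7}\le\lambda\le C/n$.*

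**Lemma 4.2.** *For any widths, $\|\bar\phi_t-u_t\|_{L^2(Q)}\to0$ in probability.*

**Lemma 4.3.** *Let $m\ge c\,n^3\lambda^{-3}$. W.h.p., the parameters converge to a zero of (2). Moreover, $\sup_j\|\phi_j-\bar\phi_j\|_{L^2(Q)}\to0$ in probability.*

By Lemma 4.1, this width condition holds w.h.p. if $m\ge n^{24}$. It also follows from the condition in Theorem 4.5 of Gao et al. (2023), which implies $m\ge c\,n^2\lambda^{-4}$.

**Theorem 4.4.** *Assume (5) and $m\ge c\,n^3\lambda^{-3}$. Then w.h.p. gradient descent converges to a global minimizer of (2), with zero loss. Furthermore:*

*(i) If $\Gamma$ is convex, or if $\min\{n_2,(\eta t)^{d/(d+5)}\}\le n_1^{\beta^*-\epsilon}$, then for all smooth $f$ and $g$,*

$$
\|\phi_t-u^*\|_{L^2(Q)}\to0\quad\text{in probability}.
$$

*(ii) If $\Gamma$ is non-convex, the data are singular, and $\min\{n_2,(\eta t)^{d/(d+5)}\}\ge n_1^{\beta^*+\epsilon}$, then for some $c_0>0$,*

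$$
\mathbb P\big(\|\phi_t-u^*\|_{L^2(Q)}\ge c_0\big)\to1 .
$$

*Proof.* Combine Theorem 3.8 with Lemmas 4.2 and 4.3. ∎

In case (ii), Lemma 3.3 shows that the population loss also stays bounded away from zero.

**Corollary 4.5.** *Assume (5) and the width condition above.*

*(i) Let $n_2\ge c\,n_1^{d/(d+1)}$. Then $\phi_\infty\to u^*$ for all smooth data if and only if $\Gamma$ is convex.*

*(ii) With the same sampling, let $\Gamma$ be non-convex and the data singular. Put $t^*=n_1^{\beta^*(d+5)/d}$. The error tends to zero if $\eta t\le t^*n_1^{-\epsilon}$, and stays bounded below if $\eta t\ge t^*n_1^{\epsilon}$.*

*(iii) Let $\beta_0=\frac{d(d+2)}{(d+1)(d+3)}$. If $n_{\rm eff}\le Cn_1^{\beta_0}$, then $\phi_t\to u^*$ on every Lipschitz polytope and for all smooth data. No larger exponent has this property.*

*Proof.* For non-convex $\Gamma$ we have $1/2<\alpha<1$, so $\beta_0<\beta^*<d/(d+1)$. For the product of a cube and a polygon with an angle close to $2\pi$, the exponent $\beta^*$ is arbitrarily close to $\beta_0$. ∎

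For an L-shaped polygon, $\alpha=2/3$, $\beta^*=4/7$ and $t^*=n_1^2$. With $f=1$ and $g=0$, training to zero loss recovers the solution from $n_1^{1/2}$ boundary samples. It fails to do so from $n_1$ boundary samples.

## 5. Conclusion

For the heat equation on a polytope, one exponent decides whether gradient descent on a wide two-layer PINN finds the solution. Boundary samples and training time enter through the single quantity $n_{\rm eff}$, so limiting either one restores convergence without changing the loss or the network.

The results are asymptotic in a fixed dimension and concern the tangent kernel regime. They do not describe the window $n_{\rm eff}=n_1^{\beta^*+o(1)}$, give convergence rates, or identify a limit above the threshold.

## A. Some Preparatory Works

### A.1. Decay Near the Corners

Let $e$ be a Dirichlet eigenfunction of $\Gamma$. It is bounded. By (G2), it extends locally by odd reflection across $\partial\Gamma\setminus S$. Interior estimates then give, for $x\in\overline\Gamma$ and $\rho\le c\,r_S(x)$,

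$$
\sup_{B(x,c\rho)}|\nabla^je|\le C_j\,\rho^{-j-d/2}\|e\|_{L^2(\Gamma\cap B(x,\rho))}.\tag{7}
$$

**Lemma A.1.** *If $0<a<\alpha$ and $a\le1$, then $r_S^{\,j-1-a}\nabla^je\in L^2(\Gamma)$ for all $j\ge0$.*

*Proof.* By (7) and Fubini's theorem, it suffices to show that $r_E^{-1-a}e\in L^2$ for each face $E\subset S$. We use induction on $\dim E$, so we may assume $r_{\partial E}^{-1-a}e\in L^2$.

Let $\chi$ be a cutoff in the variable $r_E/r_{\partial E}$. Take it supported in the region of (G1) and equal to one where this ratio is small. For $\varepsilon>0$, put $W=\chi\max\{r_E,\varepsilon\}^{-a}$. Then

$$
W\le C/r_E,\qquad |\nabla W|\le aW/r_E+Cr_{\partial E}^{-1-a}.
$$

The functions $We$ and $W^2e$ lie in $H^1_0(\Gamma)$. Let $X=\|We/r_E\|_{L^2}$. The radial Hardy inequality and the definition of $\mu_E$ give

$$
\alpha_E^2X^2\le\int|\nabla(We)|^2=-\int W^2e\,\Delta e+\int|\nabla W|^2e^2\le CX+(aX+C)^2 .
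$$

Since $a<\alpha_E$, the number $X$ is bounded uniformly in $\varepsilon$. Let $\varepsilon\to0$. Where $\chi\ne1$ we have $r_E\ge c\,r_{\partial E}$, and the induction hypothesis applies. ∎

### A.2. Exterior Sources

**Lemma A.2.** *Fix an integer $M$. Let $x_*\in\partial\Gamma$, let $\ell$ be small, and let $P\in C_c^\infty(B(x_*,C\ell))$ satisfy $|\nabla^jP|\le C_j\ell^{-2-j}$ for all $j$. There is $\psi\in C^\infty(\mathbb R^d)$ with $\Delta\psi=P$ in $\Gamma$ and*

$$
|\nabla^j\psi(x)|\le C_j'\,\ell^{-j}\big(1+|x-x_*|/\ell\big)^{-M}.
$$

*If $P=0$ on $B(x_*,\ell)$, we can also require $|\psi(x)|\le C(|x-x_*|/\ell)^M$.*

*Proof.* Rescale to $x_*=0$ and $\ell=1$. By the exterior cone condition, after a rotation a fixed ball $B_0$ lies outside the domain and away from $0$. Let $\Phi$ be the fundamental solution of $\Delta$. For any $P_0\in C_c^\infty(B_0)$, the function $\psi=\Phi*(P-P_0)$ solves the equation in the domain.

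By the multipole expansion, the decay holds if $P-P_0$ is orthogonal to the harmonic polynomials of degree at most $M$. If $P=0$ near $0$, the vanishing at $0$ holds when $P-P_0$ is also orthogonal to the derivatives of $\Phi$ of order less than $M$.

These test functions span a finite-dimensional space of analytic functions on the connected set $\mathbb R^d\setminus\{0\}$. Restriction to $B_0$ is therefore injective, so the space has a dual basis in $C_c^\infty(B_0)$. Take $P_0$ to be the combination of this basis with the required moments. Its coefficients are bounded. ∎

### A.3. Disjoint Bumps

Smooth functions $v_i$ with disjoint compact supports satisfy

$$
\Big\|\sum_iv_i\Big\|^2_{H^s(\mathbb R^D)}\le C\sum_i\|v_i\|^2_{H^s(\mathbb R^D)} .\tag{8}
$$

This is clear for integer $s$. For fractional $s$, at most two indices contribute to each difference in the Slobodeckij seminorm.

## B. Technical Proofs for Section 3

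### B.1. Proof of Lemma 3.1

Put $\hat y=y/|y|\in\mathbb S^D$ and $k_j=\mathbb E(w^\top\hat y)_+^j(w^\top\hat y')_+^j$. Then

$$
K=|y|^3|y'|^3\big(k_3+9\,\hat y^\top\hat y'\,k_2\big).
$$

Let $\mu_{j,l}$ be the eigenvalue of $k_j$ on spherical harmonics of degree $l$. For $l>j$, Bach (2017, Appendix D.2) gives $\mu_{j,l}=0$ if $l-j$ is even, and $\mu_{j,l}\asymp l^{-(D+2j+1)}$ otherwise. Direct integration gives $\mu_{2,1}>0$.

As in Bietti & Mairal (2019), the Gegenbauer recurrence shows that $\hat y^\top\hat y'\,k_2$ has eigenvalues

$$
\frac{l\,\mu_{2,l-1}+(l+D-1)\,\mu_{2,l+1}}{2l+D-1}.
$$

So the kernel in parentheses has eigenvalues $\asymp(1+l)^{-2s}$ for even $l$, and zero for odd $l\ge5$. Its native space is the even part of $H^s(\mathbb S^D)$ plus a finite-dimensional space of polynomials.

The map $z\mapsto\hat y$ is a diffeomorphism onto an open hemisphere. Hence every function in $H^s(Q)$ extends boundedly to an even function in $H^s(\mathbb S^D)$. Restricting and multiplying by $|y|^3$ proves the lemma. ∎

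### B.2. Proof of Lemma 3.2

Both $\overline Q$ and $\Sigma$ are finite unions of parallelepipeds. So we may work on a unit cube of dimension $k\in\{D,d\}$, on which the sampling density is bounded below.

Let $q>k/2$. Divide a cube $Z$ of side $\rho$ into $M^k$ equal subcubes, and select one point in each. For a large fixed $M$, Markov's inequality shows that the values at these points control the supremum of every polynomial of degree less than $q$. The Bramble–Hilbert lemma (Dupont & Scott, 1980) bounds the $H^q$ distance from these polynomials by the $H^q$ seminorm. By scaling and Sobolev embedding,

$$
\sup_Z|v|\le C\Big(\rho^{q-k/2}|v|_{H^q(Z)}+\max_{\rm selected}|v|\Big).\tag{9}
$$

If $q>k/2+1$, the same bound holds for $\rho\sup_Z|\nabla v|$. The squared seminorms over disjoint cubes sum to at most the squared global seminorm.

(i) Take $k=D$ and $q=\tau$. Call a dyadic cube *full* if each of its $M^D$ subcubes contains a sample. The unit cube is full w.h.p. Starting from it, split a cube whenever all its children are full. This gives a partition into full cubes $Z$, each of which contains an empty grid cell of side $\rho_Z/(2M)$.

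Let $X_\rho$ count the empty cells of side $\rho/(2M)$. Emptiness events for disjoint cells are negatively correlated, so

$$
\operatorname{Var}X_\rho\le\mathbb EX_\rho\le C\rho^{-D}e^{-c(\rho/h)^D}.
$$

For fixed $b>D$,

$$
\sum_Z\rho_Z^b\le h^{b-D}+\sum_{\text{dyadic }\rho>h}\rho^bX_\rho .
$$

The last sum has mean $O(h^{b-D})$ and standard deviation $O(h^{b-D/2})$. Thus $\sum_Z\rho_Z^b\le Ch^{b-D}$ w.h.p.

Raise (9) to the power $p$, multiply by $\rho_Z^D$, and sum. Hölder's inequality bounds $\|v\|_{L^p}^p$ by

$$
C\Big(\sum_Z\rho_Z^{\frac{2D+p}{2-p}}\Big)^{1-p/2}|v|_{H^\tau}^p+C\Big(\sum_Z\rho_Z^{\frac{2D}{2-p}}\Big)^{1-p/2}\big(n_1|v|_I^2\big)^{p/2}.
$$

This is at most $C(h^{p\tau}|v|^p_{H^\tau}+|v|_I^p)$.

(ii) Take $k=d$, $q=s-1/2$, and a uniform grid of side $\asymp\delta$. By the Chernoff bound, w.h.p. each subcube contains at least $cn_2\delta^d$ samples. In each subcube, select the sample at which $|v|$ is smallest. Square (9) and its gradient version, sum over the cells, and apply the trace theorem. ∎

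### B.3. Proof of Lemma 3.3

For $\|P\|_{L^2(Q)}=1$, let $\varphi$ solve $L^*\varphi=P$ with zero final and lateral data. Eigenfunction expansion bounds $\partial_{x_0}\varphi$ and $\Delta\varphi$ in $L^2(Q)$, and $\varphi$ in $C([0,T];H_0^1)$. The parabolic Sobolev inequality bounds $\varphi$ in $L^{2+4/d}(Q)$, which is dual to $L^p(Q)$.

On a bounded Lipschitz domain, Nečas's inequality states that $\|\partial_n\psi\|_{L^2(\partial\Gamma)}\le C\|\Delta\psi\|_{L^2(\Gamma)}$ for $\psi\in H^1_0$ with $\Delta\psi\in L^2$ (McLean, 2000, Theorem 4.24). So $\partial_n\varphi$ is bounded in $L^2$ of the lateral boundary. Green's formula gives

$$
\int_Q(v-u^*)P=\int_Q(Lv-f)\varphi+\int_{\{0\}\times\Gamma}(v-g)\varphi-\int_{(0,T)\times\partial\Gamma}(v-g)\,\partial_n\varphi .
$$

Take the supremum over $P$. ∎

### B.4. Proof of Lemma 3.4

This is the standard spectral estimate for the Landweber iteration. Given $v\in\mathcal H$, write $b=\Lambda v+b'$. Then

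$$
u_t=\big(I-(I-\eta\Lambda^*\Lambda)^t\big)v+\eta\sum_{j<t}\Lambda^*(I-\eta G)^jb',
$$

$$
b-\Lambda u_t=\Lambda(I-\eta\Lambda^*\Lambda)^tv+(I-\eta G)^tb' .
$$

For $0<\mu\le1/\eta$, we have $1-(1-\eta\mu)^t\le\sqrt{\eta t\mu}$ and $\sqrt{\eta t\mu}\,(1-\eta\mu)^t\le1$. Hence both $\|u_t\|_{\mathcal H}$ and $\sqrt{\eta t}\,|\Lambda u_t-b|$ are at most $\|v\|_{\mathcal H}+\sqrt{\eta t}\,|b'|$. Replace $v$ by $g+v$ and minimize.

The samples are almost surely distinct, so $\Lambda$ is onto. Thus $u_\infty$ exists and is the exact fit of least norm. ∎

### B.5. Proof of Lemma 3.5

Let $d_p$ be the distance from $z_p$ to the boundary samples, and put

$$
\rho_p=\min\Big\{h,\ d_p,\ \tfrac12\min_{i\ne p}|z_p-z_i|\Big\}.
$$

Fix $\psi\in C_c^\infty(B(0,1))$ equal to $-x_1^2/2$ near $0$. The function

$$
v(z)=\sum_pP(z_p)\,\rho_p^2\,\psi\big((z-z_p)/\rho_p\big)
$$

satisfies $Lv(z_p)=P(z_p)$ and $v(\tilde z_q)=0$. Since $4+D-2s=-1$ and $h^{2\tau}=h/n_1$, inequality (8) gives

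$$
h^{2\tau}N_\infty(P)^2\le\frac C{n_1}\sum_pP(z_p)^2\Big(1+\sum_{i\ne p}k(z_p-z_i)+\frac h{d_p}\Big),
$$

where $k(z)=2h|z|^{-1}\mathbf 1\{|z|<2h\}$.

Because $D\ge3$, both $\int k$ and $\int k^2$ are $O(1/n_1)$. Condition on the boundary samples. The first two terms then contribute mean at most $C\|P\|^2_{L^2}$ and variance at most $C\|P\|^4_{L^\infty}/n_1$. It remains to treat $h/d_p$.

For (i), use $d_p\ge\operatorname{dist}(z_p,\Sigma)$. W.h.p. all these distances exceed $n_1^{-2}$. The truncated reciprocal distance has mean $O(\log n_1)$. So the third term contributes $O_{\mathbb P}(h\log n_1)\|P\|_{L^\infty}^2$.

For (ii), we have $\mathbb P(\min_pd_p<h\tilde h)\le Cn_1n_2(h\tilde h)^D=C\tilde h\to0$. So w.h.p. $h/d_p\le\tilde h^{-1}$ for all $p$, and Markov's inequality applies. ∎

### B.6. Proof of Lemma 3.6

**Step 1: reduction.** For a fixed bounded $P$, Lemma 3.5(i) and the choice $v=0$ give

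$$
\big(h^\tau+(\eta t)^{-1/2}\big)N_t(P)\le C\|P\|_{L^2}+o_{\mathbb P}(1).\tag{10}
$$

Since $N_t$ is a seminorm, it suffices to prove the lemma for a family of bounded sources whose span is dense in $L^2(Q)$. We take

$$
F=L(\gamma e),
$$

where $e(x)$ is a Dirichlet eigenfunction and $\gamma(x_0)$ is smooth with $\gamma(0)=0$. If $e$ has eigenvalue $\mu$, then $F=(\gamma'+\mu\gamma)e$. The first factor is an arbitrary smooth function, so the span is dense.

Let $\chi_\delta$ be a smooth cutoff that vanishes where $r_S\le\delta$, equals one where $r_S\ge3\delta$, and satisfies $|\nabla^j\chi_\delta|\le C_j\delta^{-j}$. The function $\gamma\chi_\delta e$ is smooth on $\overline Q$ and vanishes on $\Sigma$. Hence $N_t(L(\gamma\chi_\delta e))$ is bounded for fixed $\delta$.

If $\Gamma$ is convex, Lemma A.1 with $a=1$ shows that $L(\gamma\chi_\delta e)\to F$ in $L^2$ as $\delta\to0$. Then (10) finishes the proof. From now on $\Gamma$ is non-convex, and $a\in(1/2,\alpha)$ is close to $\alpha$.

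**Step 2: smoothing the singularity at scale $\delta$.** Split $2\nabla\chi_\delta\cdot\nabla e+e\Delta\chi_\delta$ by a partition of unity into pieces $P_i$ supported in balls of radius $c\delta$. Extend each piece outside $\Gamma$ by the reflection of $e$.

Each $P_i$ is supported within $C\delta$ of a point $x_i\in S$, and each ball of radius $\delta$ contains boundedly many $x_i$. By (7), $|\nabla^jP_i|\le C_jA_i\delta^{-2-j}$, where

$$
A_i=\delta^{-d/2}\|e\|_{L^2(\Gamma\cap B(x_i,C\delta))}\le C,\qquad \delta^d\sum_iA_i^2\le C\delta^{2+2a}.
$$

The last bound is Lemma A.1.

Let $\psi_i$ solve $\Delta\psi_i=P_i$ in $\Gamma$ as in Lemma A.2, with $M$ large. Put

$$
e_\delta=\chi_\delta e-\sum_i\psi_i,\qquad A(x)=\sum_iA_i\big(1+|x-x_i|/\delta\big)^{-M}.
$$

Then $\Delta e_\delta=\chi_\delta\Delta e$ in $\Gamma$, and $|\nabla^j\sum_i\psi_i|\le C_j\delta^{-j}A$. Summation and the Cauchy–Schwarz inequality give

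$$
\|A\|_{L^2(\Gamma)}\le C\delta^{1+a},\qquad \|A\|_{L^2(\partial\Gamma)}\le C\delta^{1/2+a},\qquad A\le C(1+r_S/\delta)^{d-M}.\tag{11}
$$

Together with Lemma A.1, this yields $\|e_\delta\|_{H^j}\le C\delta^{1+a-j}$ for integers $j\ge2$. By interpolation,

$$
\|\gamma e_\delta\|_{\mathcal H}\le C\delta^{1+a-s},\qquad \|\gamma e_\delta\|_{L^2(\Sigma)}\le C\delta^{1/2+a}.\tag{12}
$$

The remainder

$$
F_\delta=F-L(\gamma e_\delta)=\gamma'(e-e_\delta)-\gamma(1-\chi_\delta)\Delta e
$$

is uniformly bounded and tends to zero in $L^2$.

Use $v=\gamma e_\delta$ with $\delta$ fixed, apply the law of large numbers, and then let $\delta\to0$. This shows that $(\eta t)^{-1/2}N_t(F)\to0$. It remains to show that $h^\tau N_t(F)\to0$. After passing to subsequences, there are two cases.

**Step 3: short training.** Suppose $(\eta t)^{d/(d+5)}\le n_1^{\beta^*-\epsilon}$. Take $\delta=n_1^{-(\beta^*-\epsilon)/d}$, so that $\sqrt{\eta t}\le\delta^{1/2-s}$. By (12),

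$$
N_t(F)\le O_{\mathbb P}(\delta^{1+a-s})+N_\infty(F_\delta).
$$

The first term is $o_{\mathbb P}(h^{-\tau})$ by (6), when $a$ is close to $\alpha$. The second is $o_{\mathbb P}(h^{-\tau})$ by Lemma 3.5(i).

**Step 4: few boundary samples.** Suppose $n_2\le n_1^{\beta^*-\epsilon}$, and take $\delta=\tilde h$. We modify $\gamma e_\delta$ so that it vanishes at every boundary sample. It already vanishes at $x_0=0$.

*Clusters.* Fix a small $\epsilon_1>0$ and an integer $J>1/\epsilon_1$. Put $\epsilon_2=\epsilon_1/(2J)$ and

$$
R_j=\delta^{1+\epsilon_1+2j\epsilon_2},\qquad 0\le j\le J.
$$

The probability that some boundary sample has $J$ others within distance $R_0$ is at most $\delta^{-d}(C\delta^{\epsilon_1d})^J\to0$. Outside this event, each lateral sample $z$ has an index $j<J$ for which $B(z,R_j)$ and $B(z,R_{j+1})$ contain the same lateral samples. Call this set a cluster, with center $z$ and scale $\ell=R_j\delta^{\epsilon_2}$.

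Two clusters that meet are nested, because $3R_{j+1}<R_j$. So the maximal clusters partition the lateral samples. Each has a center $z_c=(x_{0,c},x_c)$ and a scale $\ell_c\in[\delta^{1+2\epsilon_1},\delta^{1+\epsilon_1}]$. Its own samples lie within $\ell_c\delta^{\epsilon_2}$ of $z_c$. All other lateral samples lie at distance at least $\ell_c\delta^{-\epsilon_2}$ from $z_c$.

We correct only the clusters with $r_S(x_c)<\delta^{1-\epsilon_1}$. Sums over $c$ below run over these clusters.

*Amplitudes.* Put

$$
\tilde A(x)=A(x)+\delta^{-d/2}\|e\|_{L^2(\Gamma\cap B(x,\delta))}\le C.
$$

By (7), $e_\delta$ extends smoothly to $B(x_c,2\ell_c)$, with $|\nabla^je_\delta|\le C_j\delta^{-j}\tilde A(x_c)$ there. Bound the sum over centers by the sum over all lateral samples with $r_S<\delta^{1-\epsilon_1}$. By (11) and Lemma A.1,

$$
\mathbb E\sum_c\tilde A(x_c)^2\le C\delta^{-d}\int_{\partial\Gamma\cap\{r_S<\delta^{1-\epsilon_1}\}}\tilde A^2\le C\delta^{2+2a-D-4\epsilon_1}.\tag{13}
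$$

*Corrections.* Let $\chi_c(x)$ and $\vartheta_c(x_0)$ be cutoffs at scale $\ell_c$. They equal one within $\ell_c$ of $x_c$ and $x_{0,c}$ respectively, and are supported within $2\ell_c$. The second part of Lemma A.2 gives $\psi_c$, vanishing to order $M$ at $x_c$, with

$$
\Delta\psi_c=2\nabla\chi_c\cdot\nabla e_\delta+e_\delta\Delta\chi_c\quad\text{in }\Gamma.
$$

Define

$$
\omega_c=\vartheta_c(\chi_ce_\delta-\psi_c),\qquad v=\gamma\Big(e_\delta-\sum_c\omega_c\Big).
$$

Then $\Delta\omega_c=\vartheta_c\chi_c\Delta e_\delta$ in $Q$, and

$$
|\nabla_z^j\omega_c|\le C_j\tilde A(x_c)\,\ell_c^{-j}\big(1+|z-z_c|/\ell_c\big)^{-M}.
$$

The balls $B(z_c,\ell_c\delta^{-\epsilon_2}/2)$ are disjoint, and there are at most $\delta^{-d}$ of them. So for $M>d/\epsilon_2$, the decay factors have a bounded sum at every point. The Cauchy–Schwarz inequality and (13) give

$$
\Big\|\sum_c\omega_c\Big\|_{H^j(Q)}=O_{\mathbb P}\big(\delta^{1+a-j-C\epsilon_1}\big),\qquad 0\le j\le d+3,\tag{14}
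$$

where the constant in the exponent depends only on $d$. Hence $\|v\|_{\mathcal H}=O_{\mathbb P}(\delta^{1+a-s-C\epsilon_1})$. By (6), this is $o_{\mathbb P}(h^{-\tau})$ when $a$ is close to $\alpha$ and $\epsilon_1$ is small.

*Boundary values.* At a sample in a corrected cluster $c$, we have $e_\delta-\omega_c=\psi_c=O(\delta^{\epsilon_2M})$. At any other lateral sample, (11) gives $e_\delta=O(\delta^{\epsilon_1(M-d)})$. In both cases the remaining corrections contribute $O(\delta^{\epsilon_2M-d})$. By choosing $M$ last, we make $v$ smaller than any prescribed power of $\delta$ at all boundary samples.

These samples are $\delta^3$-separated w.h.p., since $n_2^2\delta^{3d}\to0$. Bumps of radius $\delta^3/2$ therefore give a function $v_1$ with $\|v_1\|_{C^{d+3}}\to0$, such that $v-v_1$ vanishes at every boundary sample.

*The remaining source.* We have $F-L(v-v_1)=P'+P''$, where

$$
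P'=F_\delta-\gamma\sum_c\vartheta_c\chi_c\Delta e_\delta+Lv_1,\qquad P''=\partial_{x_0}\Big(\gamma\sum_c\omega_c\Big).
$$

Both functions depend only on the boundary samples. The sum in $P'$ has disjoint supports contained in $\{r_S<2\delta^{1-\epsilon_1}\}$. So $P'$ is uniformly bounded and tends to zero in $L^2$. By (14) and $a>1/2$, we have $\|P''\|_{L^2}=o_{\mathbb P}(\tilde h^{1/2})$ for small $\epsilon_1$.

Apply Lemma 3.5(i) to $P'$ and Lemma 3.5(ii) to $P''$. We obtain

$$
N_t(F)\le\|v-v_1\|_{\mathcal H}+N_\infty(P')+N_\infty(P'')=o_{\mathbb P}(h^{-\tau}).\qquad∎
$$

### B.7. Proof of Lemma 3.7

Write $\mu=\mu_E=\kappa(\kappa+k-2)$ and

$$
\mathcal D=\partial_r^2+\frac{k-1}r\partial_r-\frac\mu{r^2}.
$$

The solutions of $\mathcal DV=0$ are spanned by $r^\kappa$ and $r^{2-k-\kappa}$. Let $\chi(r)$ equal one near $0$, with support so small that (G1) applies over $\operatorname{supp}\gamma$. Put

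$$
X(r)=\chi(r)\,r^{2-k-\kappa},\qquad \zeta=\gamma(\xi)X(r)Y(\theta).
$$

Both $\zeta$ and $L^*\zeta$ are $O(r^{2-k-\kappa})$. Since $\alpha_E<1$, they lie in $L^{p'}$ for some $p'>2$.

For $v=U$ or $v\in C^2(\overline Q)$, define

$$
V(r)=\iint\gamma\,v\,Y\,d\theta\,d\xi,\qquad \Pi(r)=\int\gamma\int_{\partial\Theta_E}v\,|\partial_nY|\,d\xi .
$$

Here $\partial_nY\in L^2(\partial\Theta_E)$, because $\Theta_E$ is an arc or a Lipschitz spherical polygon. For $v=U$ we have $\Pi=0$.

By Green's formula on $\Theta_E$, the projection of the transverse Laplacian of $v$ onto $\gamma Y$ equals $\mathcal DV+\Pi/r^2$. Integrating by parts in $\xi$ and $r$ gives

$$
\mathcal B(v)=\lim_{\varepsilon\to0}\Big[\varepsilon^{k-1}(XV'-VX')(\varepsilon)-\int_\varepsilon^\infty\chi\,\Pi\,r^{-1-\kappa}dr\Big].\tag{15}
$$

(i) Let $v=U$. Moving the $\xi$-derivatives onto $\gamma$ shows that $\mathcal DV$ is bounded, and $V$ is bounded too. Variation of constants gives

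$$
V=c\,r^\kappa+O(r^2),\qquad V'=c\kappa r^{\kappa-1}+O(r).
$$

So (4) exists and equals $c$. By (15), $\mathcal B(U)=(2\kappa+k-2)c=2\alpha_Ec$.

(ii) Let $v\in\mathcal H$. Then $V$ and $\Pi$ are $C^1$ up to $r=0$. Also $\Pi(0)=\mu V(0)$, since $\int|\partial_nY|=\mu\int Y$. Integrate by parts once more in (15). The terms of order $\varepsilon^{-\kappa}$ cancel, and we obtain

$$
\mathcal B(v)=-\frac1\kappa\int_0^\infty(\chi\Pi)'\,r^{-\kappa}dr .
$$

Thus $|\mathcal B(v)|\le C\int_\Sigma(|v|+|\nabla_\Sigma v|)W$, where $W=r^{2-k-\kappa}|\partial_nY|$ on the support of $\gamma\chi$ and $W=0$ elsewhere.

We claim that the cells of Lemma 3.2(ii) satisfy

$$
\delta^{-d}\sum_Z\Big(\int_ZW\Big)^2\le C\delta^{3-k-2\kappa}=C\delta^{1-2\alpha_E}.
$$

The cells contained in $\{r\ge\delta\}$ contribute at most $C\int_{r\ge\delta}W^2$. This has the stated order because $\alpha_E>1/2$. There are $O(\delta^{k-D})$ other cells, and each satisfies $\int_ZW\le C\delta^{D-k+1-\kappa}$. This proves the claim. The Cauchy–Schwarz inequality and Lemma 3.2(ii) now give (ii).

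Finally, let $F\ge0$ with $F\not\equiv0$. By the strong maximum principle, $U>0$ on $(T_0,T)\times\Gamma$ for some $T_0<T$. Take a closed ball $\{|\xi-\xi_*|\le\rho\}$ in $(T_0,T)\times\operatorname{relint}E$ with $\rho\le1$. Take a small $r_0$ with $d\,r_0^2\le\rho^2/2$.

Let $\Delta_E$ be the Laplacian along $E$, and put $\mathcal P=\partial_{x_0}-\Delta_E-\mathcal D$. The projection $\bar U(\xi,r)=\int UY\,d\theta$ is continuous and nonnegative. It is positive at $r=r_0$ and satisfies $\mathcal P\bar U\ge0$ for $r>0$. The function

$$
\psi=\big(\rho^2/2-|\xi-\xi_*|^2+d\,r^2\big)r^\kappa
$$

satisfies

$$
\mathcal P\psi\le\big(2+2(d-k)-d(4\kappa+2k)\big)r^\kappa\le0.
$$

It is nonpositive where $r=0$ or $|\xi-\xi_*|=\rho$. The maximum principle gives $\bar U\ge c\psi$ for $r\le r_0$. Hence $c_E(\gamma)>0$ for every nonzero $\gamma\ge0$ supported in $\{|\xi-\xi_*|<\rho/2\}$. ∎

## C. Technical Proofs for Section 4

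### C.1. Proof of Lemma 4.1

The upper bound follows from $\operatorname{tr}G\le C$. For the lower bound, put $\rho=n^{-7/6}$. All samples are $\rho$-separated w.h.p., since $n^2\rho^d\to0$.

A bump of radius $\rho/2$ with unit value at its center has squared $H^s$ norm $O(\rho^{-5})$. The same bound holds for a bump with $Lv=1$ at its center. By (8), every $b'\in\mathbb R^n$ equals $\Lambda v$ for some $v$ with $\|v\|^2_{\mathcal H}\le Cn\rho^{-5}|b'|^2$. Thus $\lambda\ge cn^{-41/6}$, which exceeds $n^{-7}$ for large $n$. ∎

### C.2. Proof of Lemma 4.2

Write $u_t=\mathcal A_tb$, where $\mathcal A_t$ is linear. Then $(\bar\phi_t-u_t)(z)=\ell_z(\phi_0)$, with $\ell_z(v)=(v-\mathcal A_t\Lambda v)(z)$.

The covariance of $\phi_0$ is the first summand of $K$, and the second summand is positive semidefinite. Conditionally on the samples, it follows that

$$
\mathbb E\,\ell_z(\phi_0)^2\le\|\ell_z\|^2_{\mathcal H^*}.
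$$

For $\|v\|_{\mathcal H}\le1$, put $\tilde v=v-\mathcal A_t\Lambda v=(I-\eta\Lambda^*\Lambda)^tv$. Then $\|\tilde v\|_{\mathcal H}\le1$ and $|\Lambda\tilde v|\le(\eta t)^{-1/2}$. Lemmas 3.2 and 3.3 with zero data show that $\|\tilde v\|_{L^2}\to0$ in probability, uniformly in $v$. Interpolation with the $H^s$ bound gives the same conclusion in the supremum norm. Hence $\sup_z\|\ell_z\|_{\mathcal H^*}\to0$ in probability, and Markov's inequality finishes the proof. ∎

### C.3. Proof of Lemma 4.3

Write $\theta_r=(w_r,a_r)$ and $\mathbf r_j=\Lambda\phi_j-b$. The kernel iteration has residuals $\bar{\mathbf r}_j=(I-\eta G)^j\mathbf r_0$.

**The initial residual.** The covariance of $\Lambda\phi_0$ is at most $G$, so $\mathbb E|G^{-1/2}\Lambda\phi_0|^2\le n$. By Lemmas 3.4 and 3.5, w.h.p. $|G^{-1/2}b|=\|u_\infty\|_{\mathcal H}\le Ch^{-\tau}\le Cn^{2/3}$. Hence

$$
N:=|G^{-1/2}\mathbf r_0|=O_{\mathbb P}(n^{2/3}).
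$$

The spectral theorem gives $|\bar{\mathbf r}_j|\le CN(\eta(j+1))^{-1/2}e^{-\eta\lambda(j+1)/2}$. Summing,

$$
\eta\sum_{j\ge0}|\bar{\mathbf r}_j|\le CN\lambda^{-1/2}.\tag{16}
$$

**Stability of the kernel.** Condition on the samples, and put $R=n^{3/4}(\log m)^2(m\lambda)^{-1/2}$. The width condition and Lemma 4.1 give $m^{-1/2}\le R\le1$ w.h.p., and

$$
Rn^{2/3}/\lambda\to0.\tag{17}
$$

Let $\ell$ be the evaluation of $v$ or of $Lv$ at a point. The parameter gradient $q_\ell(\theta)$ of $\ell(a\sigma(w^\top y))$ equals $\mathbf 1\{w^\top y>0\}$ times a cubic polynomial with bounded coefficients. So for $|\theta-\theta_r(0)|\le R$,

$$
|q_\ell(\theta)-q_\ell(\theta_r(0))|\le C(1+|w_r(0)|)^3\big(R+\mathbf 1\{|w_r(0)^\top y|\le R\}\big).
$$

Since $1/2\le|y|\le1$, the right side has first and second moments $O(R)$, even after multiplication by $(1+|w_r(0)|)^3$. Define

$$
\varepsilon_{\ell\ell'}=\sup\Big|\frac1m\sum_r\langle q_\ell(\theta_r),q_{\ell'}(\theta_r')\rangle-\langle\ell,\ell'\rangle_{\mathcal H^*}\Big|,
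$$

where the supremum is over all $\theta_r,\theta'_r$ within $R$ of $\theta_r(0)$. Independence of the neurons gives $\mathbb E\,\varepsilon_{\ell\ell'}^2\le C(R^2+1/m)\le CR^2$.

Suppose all neurons stay within $R$ of their initial values through step $j+1$. Integrate the gradients along the step. This is valid because each neuron's contribution is continuous and piecewise polynomial, and vanishes on the hyperplane $w^\top y=0$. We obtain

$$
\mathbf r_{j+1}=(I-\eta G)\mathbf r_j+\eta E_j\mathbf r_j,\qquad
\phi_{j+1}=\phi_j-\eta\Lambda^*\mathbf r_j+\eta E_j'\mathbf r_j .\tag{18}
$$

The entries of $E_j:\mathbb R^n\to\mathbb R^n$ and $E_j':\mathbb R^n\to L^2(Q)$ are bounded by the numbers $\varepsilon_{\ell\ell'}$ times the weights in $\Lambda$. The squares of these weights sum to $1+\nu$. Hence all the Hilbert–Schmidt norms are bounded by a single random variable $\varepsilon=O_{\mathbb P}(R)$. By (17), $\varepsilon\le\lambda/2$ w.h.p.

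**Induction.** Assume the neurons stay within $R$ through step $t$, and put $S_t=\eta\sum_{j\le t}|\mathbf r_j|$. By (18), for $j\le t$,

$$
\mathbf r_j-\bar{\mathbf r}_j=\eta\sum_{i<j}(I-\eta G)^{j-1-i}E_i\mathbf r_i .\tag{19}
$$

With (16), this gives $S_t\le CN\lambda^{-1/2}+(\varepsilon/\lambda)S_t$. Hence $S_t\le CN\lambda^{-1/2}$.

W.h.p., $\max_r|w_r(0)|\le C\sqrt{\log m}$. Therefore

$$
|\theta_r(t+1)-\theta_r(0)|\le Cm^{-1/2}(\log m)^{3/2}S_t\le R
$$

on an event that does not depend on $t$ and has probability tending to one. This closes the induction. The steps are summable and $\mathbf r_j\to0$, so the parameters converge to a zero of (2).

**Comparison.** Sum (19) over $j<t$ and use (18):

$$
\phi_t-\bar\phi_t=-\eta\sum_{i<t}\Lambda^*G^{-1}\big(I-(I-\eta G)^{t-1-i}\big)E_i\mathbf r_i+\eta\sum_{i<t}E_i'\mathbf r_i .
$$

Since $\|\Lambda^*G^{-1}\|_{\mathbb R^n\to\mathcal H}=\lambda^{-1/2}$, we conclude that

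$$
\sup_t\|\phi_t-\bar\phi_t\|_{L^2(Q)}\le C\varepsilon N/\lambda .
$$

By (17), the right side tends to zero in probability. ∎
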